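# Bernoulli Random Forests: A Short Proof of Consistency by Counting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli random forests (BRF) mix greedy splits with occasional random ones. Wang *et al.* [2016] showed that their error converges to the Bayes risk, using four quoted lemmas, a recursion for the expected cell size and an analysis of the tree depth. In this paper, we give a short, self-contained proof. The leaf size requirement leaves so few possible trees that a single union bound covers them all, so no class probability has to be estimated. A fixed finite grid then shows that the leaves become small. The only outside tools are Hoeffding's inequality, the law of large numbers and the approximation of Borel sets by compact sets. The proof allows any number of classes and trees, arbitrary class probabilities, and every leaf size with $k_n\to\infty$ and $k_n/n\to0$.

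## 1 Introduction

A random forest [Breiman, 2001] classifies a point by a vote among randomized decision trees. Its *consistency*, meaning convergence of its error to the Bayes risk, is hard to study because the trees depend on the data. Much of the theory therefore treats modified forests [Biau *et al.*, 2008; Biau, 2012; Denil *et al.*, 2014]. BRF [Wang *et al.*, 2016; 2018] stays close to the original method, since only a small fraction of its splits need to be random.

The existing proof for BRF follows the plan of Denil *et al.* [2013; 2014]. It reduces the forest to a tree, reduces the tree to estimates of class probabilities, and conditions on the division of the data. It then quotes a general theorem on partitioning rules [Devroye *et al.*, 1996, Theorem 6.1]. To apply that theorem, it derives a recursion for expected side lengths and bounds the sample count in the least probable node of a given depth.

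We start from a different observation. A tree with $m$ voting points and more than $k_n$ of them in each leaf has at most $m/k_n$ leaves. Before the voting points are seen, only $e^{O(m/k_n)}$ classifiers are therefore possible. This is subexponential in $m$, so the empirical errors of all of them are close to their true errors. Since majority voting minimizes the empirical error, it remains only to exhibit *one* good labelling of the leaves.

The proof makes three simplifications: (1) a count of trees and a one-line voting inequality take the place of the quoted lemmas; (2) the recursion is replaced by counting the cuts that fall in the middle third of a side; and (3) sample points are counted in a fixed grid rather than in random nodes. Section 3 contains the entire proof. Section 4 credits the earlier ideas it uses and treats other readings of the hypotheses.

## 2 Bernoulli Random Forests

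We recall the model of Wang *et al.* [2016] and fix notation.

### 2.1 Data point partitioning

The data are $n$ independent copies of a pair $(\boldsymbol X,Y)\in[0,1]^D\times\{1,\dots,C\}$. The test pair $(\boldsymbol X,Y)$ is independent of the data and of the forest, and $\mu$ is the law of $\boldsymbol X$.

Each tree divides the data at random, without looking at them, into $n-m$ **structure points** and $m$ **estimation points**. The structure points form a fixed fraction $Ratio\in(0,1)$ of the data, up to rounding, so $m/n\to1-Ratio>0$.

### 2.2 Tree construction

Nodes are boxes, and the root is $[0,1]^D$. A *cut* consists of an attribute $d$ and a relative position $W\in[0,1]$. If side $d$ of the node runs from $a$ to $b$, the points with $x_d\le a+W(b-a)$ go left and the others go right.

Each node selects its cut using its own independent random draws. These include two Bernoulli variables $B_1,B_2$ with fixed success probabilities $p_1,p_2>0$.

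- If $B_1=1$, there is one candidate attribute, chosen uniformly. Otherwise there are $\sqrt D$ random candidates.
- If $B_2=1$, the position in each candidate attribute is uniform on $[0,1]$. Otherwise it maximizes the decrease in Gini impurity of the structure points.

The candidate with the largest decrease is selected. Ties and degenerate nodes may be handled by any measurable rule based on the structure points and the node's draws. Repeating this without ever stopping gives an infinite binary tree, the **full tree**, which is independent of the estimation points.

A cut is **admissible** if both children contain more than $k_n$ estimation points. The **BRF tree** follows the full tree down from the root and makes a node a leaf when its cut is not admissible.

### 2.3 Prediction

Let $A(\boldsymbol x)$ be the leaf containing $\boldsymbol x$. The tree predicts a most frequent label $g(\boldsymbol x)$ among the estimation points in $A(\boldsymbol x)$. The forest $\bar g$ predicts a class with the most votes among $M$ such trees $g_1,\dots,g_M$.

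## 3 Consistency

We first prove two short lemmas, one on voting and one on counting. We then deduce the theorem from them and from a final lemma on the size of the leaves.

### 3.1 Preliminaries

For a fixed classifier $h$, let $L(h)=\mathbb P(h(\boldsymbol X)\ne Y)$, and let $\hat L(h)$ be the fraction of estimation points that $h$ misclassifies. Let $g^*$ be a Bayes classifier and $L^*=L(g^*)$.

**Definition 1.** *The forest is consistent if $\mathbb E[L(\bar g)]\to L^*$ as $n\to\infty$.*

**Lemma 1.** *For every $M$, we have $\mathbb E[L(\bar g)]-L^*\le C\,(\mathbb E[L(g)]-L^*)$.*

*Proof.* Put
$$R(\boldsymbol x,c)=\mathbb P(Y=g^*(\boldsymbol x)\mid \boldsymbol X=\boldsymbol x)-\mathbb P(Y=c\mid \boldsymbol X=\boldsymbol x)\ge0,$$
so that $L(h)-L^*=\int R(\boldsymbol x,h(\boldsymbol x))\,d\mu$. The winning class has at least $M/C$ votes, so
$$\frac MC\,R(\boldsymbol x,\bar g(\boldsymbol x))\le\sum_{i=1}^M R(\boldsymbol x,g_i(\boldsymbol x)).$$
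Integrate and take expectations, noting that each $g_i$ is distributed as $g$. □

From now on, assume $k_n\to\infty$ and $k_n/n\to0$, and take $n$ large enough that $m>k_n$. The BRF tree then has at most $\ell=\lfloor m/k_n\rfloor$ leaves.

Let $\mathcal H$ be the set of classifiers obtained by pruning the full tree to at most $\ell$ leaves and giving each leaf a label. It contains every labelling of the leaves of the BRF tree, yet it does not depend on the estimation points.

**Lemma 2.** *The deviation $\Delta=\max_{h\in\mathcal H}|\hat L(h)-L(h)|$ satisfies $\mathbb E[\Delta]\to0$.*

*Proof.* Condition on the full tree. List the nodes of a labelled pruning in preorder, writing $0$ for an internal node and the label for a leaf. This word determines the classifier, and it has fewer than $2\ell$ letters from $\{0,\dots,C\}$. Hence $|\mathcal H|\le(C+1)^{2m/k_n}$.

By the inequality of Hoeffding [1963], an average of $m$ independent $\{0,1\}$-valued variables differs from its mean by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$. So for every $\epsilon>0$,
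$$\mathbb P(\Delta>\epsilon)\le2\exp\Big(-2m\Big(\epsilon^2-\frac{\ln(C+1)}{k_n}\Big)\Big)\to0. \tag{1}$$
Since $\Delta\le1$, the claim follows. □

### 3.2 Consistency theorem

Let $A_0\supseteq A_1\supseteq\cdots$ be the nodes of the full tree that contain $\boldsymbol X$, and let $W_j$ be the position of the cut of $A_{j-1}$.

Wang *et al.* assume that the cumulative distribution function (CDF) of each splitting point is continuous at the endpoints, in the sense that $F_{W_j}(1-\delta)-F_{W_j}(\delta)\to1$ as $\delta\downarrow0$. They use one CDF for all $n$, and choose $\delta$ before letting $n$ grow (their equations (13)–(18)). With the sample size made explicit, the assumption is
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(W_j\notin[\delta,1-\delta]\big)=0\qquad\text{for each } j. \tag{2}$$

**Theorem 1** (Wang *et al.*, 2016)**.** *Let $\boldsymbol X$ have a density that is positive almost everywhere on $[0,1]^D$, and let the splitting points satisfy the endpoint condition (2). If $k_n\to\infty$ and $k_n/n\to0$, then BRF is consistent.*

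We measure distances in the maximum norm, so the diameter of a box is its longest side.

*Proof.* Fix $\epsilon>0$. By inner regularity of $\mu$, there are compact sets $\Gamma_c\subseteq\{g^*=c\}$, $c=1,\dots,C$, whose union has measure at least $1-\epsilon$. They are disjoint, so for some $\rho>0$ no set of diameter less than $\rho$ meets two of them.

Define $h$ by giving a leaf of the BRF tree the label $c$ if $\Gamma_c$ is the only one of these sets that it meets. Give all remaining leaves the label 1. Then $h(\boldsymbol x)=g^*(\boldsymbol x)$ whenever $\boldsymbol x\in\bigcup_c\Gamma_c$ and $\operatorname{diam}A(\boldsymbol x)<\rho$.

Both $g$ and $h$ lie in $\mathcal H$. Moreover $\hat L(g)\le\hat L(h)$, because the majority label makes the fewest mistakes in each leaf. Thus $L(g)\le L(h)+2\Delta$, and
$$\mathbb E[L(g)]-L^*\le\epsilon+\mathbb P\big(\operatorname{diam}A(\boldsymbol X)\ge\rho\big)+2\,\mathbb E[\Delta]. \tag{3}$$
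The last term tends to zero by Lemma 2, and the middle term by Lemma 3 below. As $\epsilon$ is arbitrary, $\mathbb E[L(g)]\to L^*$. Lemma 1 carries this over to the forest. □

**Lemma 3.** *Under the assumptions of Theorem 1, $\operatorname{diam}A(\boldsymbol X)\to0$ in probability.*

*Proof.* Fix $\rho,\epsilon>0$ and an integer $J\ge1$ with $(2/3)^J<\rho$. Call a node *$d$-central* if its draws give $B_1=B_2=1$, attribute $d$, and a position in $[1/3,2/3]$. In either child of such a node, side $d$ has at most $2/3$ of its former length.

We choose $K$, $\delta$ and $r$ in turn, independently of $n$, so that each of the following events has probability at least $1-\epsilon$ for large $n$.

- $E_1$: *for every $d$, at least $J$ of the nodes $A_0,\dots,A_{K-1}$ are $d$-central.* The node $A_j$ is determined before its own draws are made, so each count is $\mathrm{Binomial}(K,\,p_1p_2/(3D))$. A large $K$ suffices.
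- $E_2$: *the positions $W_1,\dots,W_K$ lie in $[\delta,1-\delta]$.* By (2), a small $\delta\in(0,1/3]$ suffices.
- $E_3$: *each open cube of the regular grid of mesh $1/r$ contains more than $k_n$ estimation points,* where $r=\lceil2\delta^{-K}\rceil$. These $r^D$ cubes are fixed and have positive measure, and $k_n/m\to0$. The law of large numbers gives $\mathbb P(E_3)\to1$.

Suppose all three events occur. By $E_2$, both children of each of $A_0,\dots,A_{K-1}$ have all sides at least $\delta^K\ge2/r$, so each child contains a grid cube. By $E_3$, these $K$ cuts are admissible, so $A(\boldsymbol X)\subseteq A_K$. By $E_1$, every side of $A_K$ is at most $(2/3)^J<\rho$. Hence $\mathbb P(\operatorname{diam}A(\boldsymbol X)\ge\rho)\le3\epsilon$ for large $n$. □

This completes the proof of Theorem 1. The density was used only to give open cubes positive measure, so the theorem holds for every $\mu$ with support $[0,1]^D$. The number of trees may also depend on $n$ in any way.

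## 4 Discussion

We now compare the proof with earlier work and examine two points that the original statement leaves implicit. Nothing here is needed for Theorem 1.

**Earlier proofs.** Table 1 sets the argument beside that of Wang *et al.* [2016], whose plan is also used for multinomial random forests [Li *et al.*, 2019].

Table 1: The steps of the two proofs

| Step | Wang *et al.* [2016] | This paper |
|---|---|---|
| Forest to tree | Quoted lemma | One inequality |
| Several classes | Quoted lemma | No separate step |
| Random division of the data | Quoted lemma | No separate step |
| Small leaves give low error | Quoted partition theorem | Union bound and one labelling |
| Sides shrink | Recursion for expectations | Binomial count |
| No early stopping | Chebyshev bound in the least probable random node | Law of large numbers on a fixed grid |

Two later approaches do not cover Theorem 1. Chen *et al.* [2022] study strong consistency of related forests by quoting stronger partition theorems, and require $k_n/\log n\to\infty$. Bladt and Lemvig [2026] give elementary proofs for honest regression trees. They assume a continuous density bounded away from zero and leaves that do not depend on the estimation points, and their leaf size criterion needs $k_n/\sqrt n\to\infty$.

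**Sources of the ideas.** Lemma 2 is an Occam bound [Blumer *et al.*, 1987], and coding trees for this purpose is standard [Scott and Nowak, 2006]. Its closest precedent is the analysis of CART grown on one sample and pruned on another [Gey and Nédélec, 2005; Gey, 2012]. Combining uniform convergence with shrinking cells is the method of Lugosi and Nobel [1996]. Lemma 1 is a quantitative form of the voting lemmas of Biau *et al.* [2008] and Denil *et al.* [2013].

In Lemma 3, the bound $\delta^K$ comes from Wang *et al.* [2016]. Binomial counts of cuts appear in [Biau, 2012; Wager and Athey, 2018], and cuts in the central part of a side appear in [Li *et al.*, 2019]. Our contribution is to view the BRF stopping rule as a pruning, for which $k_n\to\infty$ is just what the Occam bound needs, and to settle admissibility with a fixed grid.

**The endpoint condition.** One might try to read the CDF assumption separately for each $n$, in place of (2). The theorem would then be false, because of the known preference of greedy splitting for end cuts [Breiman *et al.*, 1984; Cattaneo *et al.*, 2022].

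**Proposition 1.** *Fix $M$ and $p_2<1$. BRF can be inconsistent when all assumptions of Theorem 1 except (2) hold and $0<W_j<1$ almost surely for all $j$ and $n$.*

*Proof.* Let $\boldsymbol X$ be uniform on $[0,1]^2$, and let $Y$ record whether its first coordinate exceeds $1/2$, so $L^*=0$. Place Gini cuts midway between consecutive structure values, and bisect in degenerate cases. All cuts are then interior almost surely.

With probability $\alpha=p_1(1-p_2)/2$, the root makes a Gini cut with attribute 2 as its only candidate. Condition on this event. Sorted by attribute 2, the $s=n-m$ structure labels are independent fair signs, with partial sums $S_t$. The Gini decrease at rank $t$ is proportional to
$$G_t=\frac{(S_t-tS_s/s)^2}{t(1-t/s)}.$$

For fixed $\gamma\in(0,1/2)$, the maximum of $G_t$ over $\gamma s\le t\le(1-\gamma)s$ is at most $4\max_{t\le s}S_t^2/(\gamma^2s)$. This is bounded in probability by Kolmogorov's inequality. The unrestricted maximum tends to infinity in probability, since $G_t\to S_t^2/t$ for fixed $t$ and $\sup_tS_t^2/t=\infty$ almost surely by the law of the iterated logarithm. By the Glivenko–Cantelli theorem, it follows that $\min(W_1,1-W_1)\to0$ in probability.

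Choose $u_n\to0$ so slowly that $nu_n\to\infty$ and $\mathbb P(\min(W_1,1-W_1)>u_n)\to0$. For $k_n=\lceil2nu_n\rceil$, the cut is inadmissible with conditional probability tending to one. So with probability at least $\alpha^M-o(1)$, all $M$ trees stop at the root. The forest is then constant and has error $1/2$. □

**Other stopping conventions.** An implementation might search only among admissible cuts, as in [Denil *et al.*, 2014], or redraw a refused cut. To cover such choices, define a *variant* of BRF by letting the cut of each node be any measurable function of all the data and of the draws at that node and its ancestors. We require only that, when $B_1=B_2=1$, the first cut drawn is used if it is admissible.

**Proposition 2.** *Theorem 1 holds for every variant. If every node that has an admissible cut uses one, it holds without condition (2).*

*Proof.* Lemma 1 is unchanged. In Lemma 3, define central nodes by their first draws. On $E_2\cap E_3$, a middle-third cut of any of $A_0,\dots,A_{K-1}$ leaves sides at least $\delta^K$, so it is admissible. Central draws are therefore used, and the proof goes through.

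For Lemma 2, let $\mathcal H$ consist of all labelled axis-parallel trees with at most $\ell$ leaves. On $m$ given points, the predictions of such a tree are determined by its preorder word, with attributes written at the internal nodes, and by the number of points in each leaf. Indeed, these numbers tell how many points go left at each node, and those are the smallest in its attribute. Since $\ell/m\to0$, the number of prediction patterns is at most
$$N=(C+D)^{2\ell}\binom{m+\ell}{\ell}=e^{o(m)}.$$
For a class with at most $N$ patterns on any $m$ points, the Vapnik–Chervonenkis inequality [Devroye *et al.*, 1996, Theorem 12.5] gives $\mathbb P(\Delta>\epsilon)\le8Ne^{-m\epsilon^2/32}$. This replaces (1) and proves the first claim.

For the second claim, replace $E_2$ by the event that all sides of $A_K$ are at least $\sigma$. The nodes of depth $K$ with a shorter side have total volume at most $2^K\sigma$. Since $\boldsymbol X$ has a density and is independent of the tree, the new event has probability at least $1-\epsilon$ for some $\sigma>0$ independent of $n$. Take $r=\lceil6/\sigma\rceil$. On $E_2\cap E_3$, every middle-third cut of $A_0,\dots,A_{K-1}$ is admissible. These nodes are therefore split and their central draws are used, so Lemma 3 follows as before. □

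## 5 Conclusion

We gave a self-contained proof of the consistency of BRF in which the two conditions on the leaf size have separate roles. The condition $k_n\to\infty$ makes the number of possible trees subexponential, so majority voting does nearly as well as any labelling of the leaves. The condition $k_n/n\to0$ fills every fixed grid, so the tree grows long enough for its random cuts to make a good labelling available.
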